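\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[fleqn]{amsmath}

\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\y{{\boldsymbol{y}}}
\def\x{{\boldsymbol{x}}}
\def\zv{{\boldsymbol{z}}}
\def\cv{{\boldsymbol{c}}}
\def\vv{{\boldsymbol{v}}}
\def\1{{\bf 1}}
\def\G{{\bf G}}
\def\I{{\bf I}}
\def\eAv{\widehat{\bf A}}
\def\vbeta{{\boldsymbol{\beta}}}
\def\evmu{\widehat{\boldsymbol{\mu}}}
\def\ebv{\widehat{\boldsymbol{b}}}
\def\ecv{\widehat{\boldsymbol{c}}}
\def\evalpha{{\widehat{\boldsymbol{\alpha}}}}
\def\eb{\widehat{b}}
\def\ec{\widehat{c}}
\def\etheta{\widehat{\theta}}
\def\ealpha{\widehat{\alpha}}
\def\eK{\widehat{K}}
\def\sign{{\rm sign}}
\def\RAS{R_{\rm AS}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{A short risk analysis of soft-thresholding with adaptive scaling}
\author{Claude}
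\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptive scaling was proposed by Hagiwara to reduce the bias of
soft-thresholding in orthogonal regression when the $k$ largest
coefficients are retained. The main theorem on this method is an exact
risk formula, which supplies a model selection criterion. It is
accompanied by two asymptotic theorems, on the scaling values and on the
reduction of risk. In this paper, we prove the risk formula in full
generality by holding the removed coefficients fixed. The threshold is
then a constant, and the formula reduces to the integral of an exact
derivative. We also replace the six lemmas and the extreme value theory
behind the asymptotic theorems by one elementary estimate of the
threshold. This estimate shows that a rate constant and an inequality in
those two theorems are incorrect as printed, and it gives their sharp
forms. In particular, for $n$ samples, noise variance $\sigma^2$ and
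$k^*$ true components, the risk is reduced by
$\sigma^2\{k^*(2\log n-\log\log n)+O(1)\}/n$ at every fixed $k\ge k^*$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Soft-thresholding is a standard way of denoising a signal after an
orthogonal transform \citep{DJ1994,DJ1995}. Coefficients below a
threshold are discarded and the others are moved toward zero. Its risk
has an unbiased estimate by Stein's lemma \citep{CS1981}, so the
threshold can be tuned from data. However, each surviving coefficient is
moved by the full height of the threshold, and a sparse fit is therefore
strongly biased.

The non-negative garrote \citep{LB1995} is one remedy, since it moves
large coefficients only slightly. For a deterministic threshold, its
unbiased risk estimate was obtained by Gao \citep{GAO1998}; see
\citep{KH2021} for a wider family of rules. On the other hand, least
angle regression (LARS) \citep{LARS} leads to a random threshold, namely
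the $(k+1)$th largest absolute coefficient. Hagiwara \citep{KH2016}
multiplied the resulting soft-thresholding estimator by data-dependent
factors and called the method adaptive scaling. It coincides with the
garrote at this random threshold. The main theorem of \citep{KH2016} is
an exact risk formula for it. Two further theorems describe the scaling
factors and the gain over soft-thresholding in large samples.

The simplest proofs of these results that we know are those of
\citep{KH2016}. For the risk formula, a leave-one-out threshold is
attached to each of the $n$ coordinates. The residual is shown to be
Lipschitz in that coordinate, Stein's lemma for absolutely continuous
functions is applied, and the auxiliary thresholds are matched with the
actual one. The asymptotic theorems use six lemmas. These treat
$\chi^2$ order statistics by extreme value theory, and they bound the
probability of a wrong selection and the moments of the coefficients on
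that event.

In this paper, we give proofs that need none of these steps. They rest
on two observations. First, the threshold is a function of the removed
coefficients alone, and the estimator is zero at those coordinates. Once
they are held fixed, all that remains is a smooth function of one
variable that vanishes at the ends of its range. Second, when $k$ is at
least the number of true components, the threshold lies between two
order statistics of pure noise. This holds for every sample, so there is
no need to ask whether the selection was correct.

The ingredients have precedents. Reid, Taylor and Tibshirani
\citep{RTT2014} observed, for the purpose of post-selection inference,
that the $k$ largest observations are conditionally Gaussian variables
truncated at the next largest one. Integration by parts against the
Gaussian density is Stein's idea \citep{CS1981}. It has been carried out
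on the two tails for a fixed threshold in \citep{RT2015}, and on general
selection regions in \citep{MH2016} by a Gauss--Green formula. Here the
conditioning makes each region a product set, so one-variable calculus
is enough. Controlling order statistics through a quantile transform is
also standard; see e.g. \citep{BT2012}. Our contribution is the short
derivation obtained by combining these ideas, together with the
corrected asymptotic statements. All comparisons and corrections refer
to the arXiv text \citep{KH2016}; we have not consulted the later journal
article \citep{KH2017}.

Section 2 fixes the regression model. Section 3 defines the estimator,
states the three theorems and compares them with the original ones.
Section 4 concludes. The appendices contain two lemmas and the proofs of
the theorems, none of which relies on a result of the papers cited
above.

\section{Non-parametric orthogonal regression}

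\subsection{Setting and assumptions}

We observe $y_i=h(\x_i)+e_i$, $i=1,\ldots,n$, at fixed inputs $\x_i$.
The errors are independent $N(0,\sigma^2)$ variables with $\sigma>0$,
and the target is $h=\sum_{j=1}^n\beta_jg_j$ for given components
$g_1,\ldots,g_n$. The square matrix $\G=(g_j(\x_i))$ is assumed to
satisfy $\G^{\top}\G=n\I_n$. The least squares estimator of
$\vbeta=(\beta_1,\ldots,\beta_n)^{\top}$ is then
\begin{equation}
\label{eq:ls}
\ecv=\frac1n\G^{\top}\y\sim N\left(\vbeta,\frac{\sigma^2}{n}\I_n\right),
\end{equation}
and $\y=\G\ecv$. Let $K^*=\{j:\beta_j\neq0\}$ index the true components,
and let $k^*=|K^*|$.

The risk formula needs no assumption on $\vbeta$. In asymptotic
statements the target is fixed, as in \citep{KH2016}: the set $K^*$, the
coefficients on it and $\sigma$ do not change as $n\to\infty$. Constants
in $O(\cdot)$ may depend on these and on $k$.

\subsection{LARS-based soft-thresholding}

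Outside a null set, which we ignore throughout, the indices can be
ordered so that $|\ec_{p_1}|>\cdots>|\ec_{p_n}|>0$. For $0\le k<n$, put
$\eK_k=\{p_1,\ldots,p_k\}$ and $\etheta_k=|\ec_{p_{k+1}}|$. LARS-based
soft-thresholding (LST) is the estimator $\ebv_k$ with coordinates
\begin{equation}
\eb_{k,j}=(|\ec_j|-\etheta_k)_+\,\sign(\ec_j),\quad j=1,\ldots,n,
\end{equation}
where $(u)_+=\max(u,0)$. It retains exactly the components in $\eK_k$.
In the notation of \citep{KH2016}, where $\1_n$ stands for unit scaling,
its risk is $R_{n,k}(\1_n)=\E\|\ebv_k-\vbeta\|^2$.

\section{Adaptive scaling}

\subsection{Definition of the estimator}

The scaling values of \citep{KH2016} are
\begin{equation}
\ealpha_j=1+\etheta_k/|\ec_j|,\quad j=1,\ldots,n.
\end{equation}
With $\eAv={\rm diag}(\ealpha_1,\ldots,\ealpha_n)$, the scaled estimator
is $\eAv\ebv_k$. Its fitted vector is $\evmu_{k,\evalpha}=\G\eAv\ebv_k$
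and its risk is $\RAS(n,k)=\E\|\eAv\ebv_k-\vbeta\|^2$.

\subsection{Notation for theorems and lemmas}

We standardize by
\begin{equation}
\zv=\sqrt n\,\ecv/\sigma,\quad \cv=\sqrt n\,\vbeta/\sigma,\quad
T=\sqrt n\,\etheta_k/\sigma,
\end{equation}
so that $\zv\sim N(\cv,\I_n)$ and $\ealpha_j=1+T/|z_j|$. On this scale,
either method estimates a retained coordinate by $f_T(z_j)$, where, for
$|u|\ge t>0$,
\begin{equation}
\label{eq:f}
f_t(u)=
\begin{cases}
u-t\,\sign(u) & \mbox{for LST},\\
u-t^2/u & \mbox{for adaptive scaling}.
\end{cases}
\end{equation}
In both cases $f_t(\pm t)=0$. For the asymptotic results we put
\begin{equation}
M=\max_{i\notin K^*}|z_i|,\qquad \ell_n=2\log n-\log\log n.
\end{equation}
The indicator of an event $E$ is written $I_E$, and $O_P$ denotes order
in probability.

\subsection{Main results}

The theorems are numbered as in \citep{KH2016}. The first is the risk
formula, exactly as stated there.

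\begin{theorem}
\label{thm:risk}
For every $n$, every $\vbeta\in\R^n$ and every $0\le k<n$,
\begin{equation}
\label{eq:risk}
\RAS(n,k)=\frac1n\E\|\evmu_{k,\evalpha}-\y\|^2-\sigma^2+\frac{2\sigma^2k}{n}
+\frac{2\sigma^2}{n}\E\sum_{j\in\eK_k}(\ealpha_j-1)^2.
\end{equation}
\end{theorem}

\begin{theorem}
\label{thm:scaling}
Fix $k\ge k^*$. For $j\in K^*$ and $\gamma>0$,
\begin{equation}
\label{eq:true}
\lim_{n\to\infty}\P\left[|\ealpha_j-1|>\gamma\sqrt{\frac{2\log n}{n}}\right]=
\begin{cases}
0 & \gamma\ge\sigma/|\beta_j|,\\
1 & \gamma<\sigma/|\beta_j|.
\end{cases}
\end{equation}
In particular, $\ealpha_j\to1$ in probability. Moreover,
$\min_{j\notin K^*}\ealpha_j\to2$ in probability. Hence
$\P[\ealpha_j<2-\epsilon]\to0$ for every $j\notin K^*$ and $\epsilon>0$.
\end{theorem}

\begin{theorem}
\label{thm:gain}
Fix $k\ge k^*$. As $n\to\infty$,
\begin{equation}
\label{eq:gain}
R_{n,k}(\1_n)-\RAS(n,k)
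=\frac{\sigma^2}{n}\left\{k^*(2\log n-\log\log n)+O(1)\right\}.
\end{equation}
\end{theorem}

The following remarks relate these statements to the original ones.

\begin{itemize}

\item Dropping the expectations in (\ref{eq:risk}) gives the model
selection criterion of \citep{KH2016}. The proof shows slightly more:
the identity (\ref{eq:cell}) behind the penalty holds separately for
each possible retained set. The same calculation gives the risk formula
for LST, which \citep{KH2016} takes from \citep{LARS}.

\item Theorem 2 of \citep{KH2016} asserts the limit $0$ in
(\ref{eq:true}) for $\gamma=1/(|\beta_j|+\delta)$ with $\delta>0$. By
(\ref{eq:true}), this is correct if and only if
$\sigma(|\beta_j|+\delta)\le|\beta_j|$, so it fails whenever
$\sigma\ge1$. The proof there uses
$\P[|z_j|<(|\beta_j|+\delta)\sqrt n]\to0$, whereas this probability tends
to $1$ for such $\sigma$. The other assertions of that theorem are
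contained in Theorem \ref{thm:scaling}. A fixed $k\ge k^*$ is implicit
in the original proof. If $k<k^*$, some true component is removed and has
$\ealpha_j\ge2$.

\item Theorem 3 of \citep{KH2016} asserts that the gain at $k=k^*$ is at
least $2\sigma^2k^*(\log n)/n$ for large $n$. Both sides are zero if
$k^*=0$. If $k^*\ge1$, then (\ref{eq:gain}) gives
\begin{equation}
(2-\epsilon)\sigma^2k^*\frac{\log n}{n}
<R_{n,k^*}(\1_n)-\RAS(n,k^*)<2\sigma^2k^*\frac{\log n}{n}
\end{equation}
for every $\epsilon>0$ and all large $n$. Thus the leading term in
\citep{KH2016} is right, but the printed inequality is false. The
argument there concerns only the limit of the ratio of the two sides,
and that ratio approaches $1$ from below.

\item It is suggested in \citep{KH2016} that adaptive scaling may be worse
than LST when $k>k^*$. If $k^*\ge1$, Theorem \ref{thm:gain} excludes this
for fixed $k$ and large $n$. This does not conflict with the experiments
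reported there, in which $k$ increases at a fixed $n$.

\end{itemize}

\section{Conclusions and future works}

The random threshold of adaptive scaling becomes a constant when the
removed coefficients are held fixed, and the risk formula then follows
from one integral. The large sample behavior follows from the single
estimate $\E|T^2-\ell_n|=O(1)$, which also determines the correct
constant for the scaling values and the second-order term of the gain.
Our asymptotic results keep $k$ fixed. It remains to determine how fast
$k$ can grow with $n$ before the advantage over LST disappears, and to
evaluate the risk when $k$ is chosen by minimizing the criterion.

\appendix

\section{Lemmas}

Theorem \ref{thm:risk} needs only the first lemma.

\begin{lemma}
\label{lem:identity}
Let $f_t$ be either function in (\ref{eq:f}). Put $v_j=f_T(z_j)$ for
$j\in\eK_k$ and $v_j=0$ otherwise. Then
\begin{equation}
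\label{eq:identity}
\E\|\vv-\cv\|^2=\E\|\vv-\zv\|^2-n+2\,\E\sum_{j\in\eK_k}f_T'(z_j).
\end{equation}
\end{lemma}

\begin{proof}
All terms are integrable, since $|f_t(u)|\le|u|$ and $1\le f_t'(u)\le2$.
We have
\[
\|\vv-\cv\|^2-\|\vv-\zv\|^2=2(\zv-\cv)^{\top}\vv+\|\cv\|^2-\|\zv\|^2
\]
and $\E\|\zv\|^2=\|\cv\|^2+n$. It therefore suffices to show that, for
every set $S$ of $k$ indices and every $j\in S$,
\begin{equation}
\label{eq:cell}
\E\left[\left\{f_T'(z_j)-(z_j-c_j)f_T(z_j)\right\}I_{\{\eK_k=S\}}\right]=0.
\end{equation}
Hold the coordinates outside $S$ fixed and let $t=\max_{i\notin S}|z_i|$.
The event $\eK_k=S$ says exactly that $|z_i|>t$ for all $i\in S$, and on
it $T=t$. Integrate first over $z_j$, whose density $\phi_j$ satisfies
$\phi_j'(u)=-(u-c_j)\phi_j(u)$. We get
\[
\int_{|u|>t}\left\{f_t'(u)-(u-c_j)f_t(u)\right\}\phi_j(u)\,du
=\int_{|u|>t}(f_t\phi_j)'(u)\,du=0,
\]
because $f_t\phi_j$ vanishes at $\pm t$ and at $\pm\infty$.
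\end{proof}

\begin{lemma}
\label{lem:threshold}
For every $l>k^*$ we have $|z_{p_l}|\le M$. For fixed $k\ge k^*$,
\begin{equation}
\label{eq:threshold}
\E|T^2-\ell_n|=O(1),\qquad \E|M^2-\ell_n|=O(1).
\end{equation}
\end{lemma}

\begin{proof}
If $l>k^*$, one of $p_1,\ldots,p_l$ lies outside $K^*$, which gives the
first claim. Now take $n$ so large that $m=n-k^*>k$. The $m$ variables
$z_i^2$, $i\notin K^*$, are independent $\chi_1^2$; let $Y$ be the
$(k+1)$th largest of them. Deleting coordinates cannot increase the
$(k+1)$th largest value, so
\begin{equation}
\label{eq:sandwich}
Y\le T^2\le M^2.
\end{equation}

Let $q(x)=\P[\chi_1^2>x]$. The function
\[
e^{x/2}q(x)=\int_0^\infty\frac{e^{-u/2}}{\sqrt{2\pi(x+u)}}\,du
\]
is decreasing, and it is asymptotic to $\sqrt{2/(\pi x)}$ as $x\to\infty$
by dominated convergence. Hence $\lambda_n=mq(\ell_n)\to\pi^{-1/2}$. Also,
$q(Y)$ is the $(k+1)$th smallest of $m$ independent uniform variables on
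$(0,1)$, so its mean is $(k+1)/(m+1)$. The union bound and Markov's
inequality, together with the monotonicity above, give
\begin{align*}
\P[M^2>\ell_n+x]&\le mq(\ell_n+x)\le\lambda_ne^{-x/2} &&(x\ge0),\\
\P[Y<\ell_n-x]&\le\frac{\E q(Y)}{q(\ell_n-x)}\le\frac{k+1}{\lambda_n}e^{-x/2}
&&(0\le x<\ell_n).
\end{align*}
The second probability is zero for $x\ge\ell_n$. Integrating in $x$ and
using (\ref{eq:sandwich}), both expectations in (\ref{eq:threshold}) are
at most $2\lambda_n+2(k+1)/\lambda_n$.
\end{proof}

\section{Proof of Theorems}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
For adaptive scaling, $\vv=\sqrt n\,\eAv\ebv_k/\sigma$ and
$f_T'(z_j)=1+(\ealpha_j-1)^2$. By orthogonality,
$\sigma^2\|\vv-\zv\|^2=\|\evmu_{k,\evalpha}-\y\|^2$. Thus (\ref{eq:risk})
is (\ref{eq:identity}) multiplied by $\sigma^2/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scaling}]
For $j\in K^*$ we have $z_j/c_j=1+O_P(n^{-1/2})$. By Lemma
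\ref{lem:threshold},
\[
c_j^2(\ealpha_j-1)^2=T^2(c_j/z_j)^2=\ell_n+O_P(1).
\]
The event in (\ref{eq:true}) is that this quantity exceeds
$2(\gamma\beta_j/\sigma)^2\log n$. That level minus $\ell_n$ tends to
$+\infty$ if $\gamma\ge\sigma/|\beta_j|$ and to $-\infty$ otherwise, which
proves (\ref{eq:true}). Finally, $\min_{j\notin K^*}\ealpha_j=1+T/M$, and
$T/M\to1$ in probability by Lemma \ref{lem:threshold}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gain}]
For $l\le k$, put $r_l=T/|z_{p_l}|\le1$. At the coordinate $p_l$, the
squared residual and the derivative in (\ref{eq:identity}) are $T^2$ and
$1$ for LST, and they are $r_l^2T^2$ and $1+r_l^2$ for adaptive scaling.
The two methods agree at the removed coordinates. Subtracting the two
cases of Lemma \ref{lem:identity} gives
\begin{equation}
\label{eq:difference}
R_{n,k}(\1_n)-\RAS(n,k)=\frac{\sigma^2}{n}\sum_{l=1}^k\E D_l,\qquad
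D_l=T^2-r_l^2(T^2+2).
\end{equation}

First let $l\le k^*$. Put $W=\max_{i\le n}|z_i-c_i|$ and
$c_*=\min_{j\in K^*}|c_j|$, which is a positive constant times $\sqrt n$.
All $k^*$ true coordinates have absolute value at least $c_*-W$, so
$c_*\le|z_{p_l}|+W$. Multiplying by $r_l$ and using $T\le M\le W$, we
obtain $r_lc_*\le T+W\le2W$. Hence
\[
0\le T^2-D_l\le4W^2(W^2+2)/c_*^2.
\]
Bounding a maximum by a sum gives $\E[W^4(W^2+2)^2]=O(n)$, so
$\E[W^2(W^2+2)]=O(\sqrt n)$ by the Cauchy--Schwarz inequality. Therefore
\[
\E D_l=\E T^2+O(n^{-1/2})=\ell_n+O(1)
\]
by Lemma \ref{lem:threshold}. This already settles the case $k=k^*$
considered in \citep{KH2016}.

If $k^*<l\le k$, then $T\le|z_{p_l}|\le M$ and
$D_l=r_l^2(z_{p_l}^2-T^2-2)$. Thus $|D_l|\le M^2-T^2+2$, whose mean is
$O(1)$ by Lemma \ref{lem:threshold}. Summing over $l$ in
(\ref{eq:difference}) proves (\ref{eq:gain}).
\end{proof}

\end{document}
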